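# THE CASE OF THE CHEAP AND OF THE COSTLY PHANTOMS

Claude

*Autonomous unpublished manuscript*

**A dichotomy, under SETH, for acyclic fork–join networks**

**Keywords**

Gradient estimation, Rare perturbation analysis, Concurrent simulation, Fine-grained complexity

**Abstract**

Suppose that one path of a queueing network has been recorded over $M$ customers. For each service in turn, we ask what the total waiting time would have been had that service been swapped for another or removed. Phantom gradient estimators are built from these numbers. Following every perturbed path takes of the order of $M^2$ operations in the worst case.

This paper determines when that cost can be avoided, for every fixed acyclic fork–join network of first-come first-served stations with unlimited buffers and integer data of polynomial size. If each multi-server station is preceded only by a line of single-server stations, an off-line algorithm gives all the phantom values exactly in time $M^{1+o(1)}$. This includes the $G/G/c$ queue for every fixed $c$, and needs neither stability nor domination. For every other network, starting with two two-server stations in series, the Strong Exponential Time Hypothesis (SETH) rules out worst-case time $O(M^{2-\delta})$, even for the exact sum of the values. The dividing line is the same for swapping and for disappearing phantoms.

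## 1 Formulation of the problem

Consider a queueing system in which each service is performed at a speed drawn from a probability vector $\theta$. Let $\varphi(0)$ be the total waiting time on a nominal path of $M$ customers, and $\varphi(j)$ the same total when only the $j$-th service is altered. Extending [2], Vázquez-Abad [1] estimates the generalized gradient with respect to $\theta$ from sums

$$\sum_{j\in J}\,[\varphi(0)-\varphi(j)], \tag{1}$$

where $J$ is the set of customers served at a given speed. A *swapping* phantom is served at another speed, and a *disappearing* phantom has service time zero.

In [1] each phantom has its own recursion, which is run until the perturbation dies. A busy period of $N$ customers can thus cost of the order of $N^2$ updates. The disappearing phantoms are found there to run faster, because the nominal path dominates them.

Behind this lies a question as old as perturbation analysis [3]: can many perturbed paths be had for the price of one? For infinitesimal perturbations they can, since reverse differentiation gives all partial derivatives within a constant multiple of the cost of one evaluation [4]. For finite perturbations, conditional Monte Carlo [5] and measure-valued differentiation [6] generally follow additional sub-paths. The standard clock [7] and concurrent simulation [8] share the input among the paths, but still update each of them. More recent methods retain one randomly chosen alternative path [9], smooth the dynamics [10], or use a different estimator [11].

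In this paper we answer the question for the exact, worst-case evaluation of phantoms in acyclic fork–join networks, the negative half being conditional on SETH. The closest algorithmic work that we know is the use of range searching to add up distances in graphs [12], which we borrow for networks of single servers, and the technique of [13] for shifting and merging sets of points on a line. We know of no earlier subquadratic bound for the phantoms of the $G/G/c$ queue with $c\ge2$, and of no earlier lower bound for this problem.

## 2 The network model

A network is a finite set of stations with a strict partial order $\prec$ of precedence, as in [14]. Station $\alpha$ has $c_\alpha$ identical servers and an unlimited buffer, serves in order of arrival, and starts empty. The external arrival epochs are $0\le T_1\le\dots\le T_M$. Call $D_i^\alpha$ the $i$-th departure epoch from $\alpha$. The $i$-th job arrives at $\alpha$ at time

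$$a_i^\alpha=\max\Big(T_i,\ \max_{\alpha'\prec\alpha}D_i^{\alpha'}\Big) \tag{2}$$

and requires a service time $S_i^\alpha\ge0$. Thus service times are indexed by the order of arrival at each station, and a join matches departures of equal index. Note that $D_i^\alpha\ge a_i^\alpha$. A totally ordered network is a line of queues in series. The total waiting time is

$$\varphi=\sum_\alpha\sum_{i=1}^M\big(D_i^\alpha-a_i^\alpha-S_i^\alpha\big). \tag{3}$$

**Definition 1** *A* phantom *is obtained from the nominal data by replacing one service time with a given nonnegative value. For a list of $n$ phantoms, $\varphi(1),\dots,\varphi(n)$ denote their total waiting times.*

**Definition 2** *A network is* simply fed *if, for every station with two or more servers, the stations that precede it are totally ordered and have one server each.*

The $G/G/c$ queue is simply fed, and so is every network of single servers. A line is simply fed exactly when at most one of its stations has several servers.

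SETH is the hypothesis that for every $\epsilon>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\epsilon)N})$.

**Theorem 1** *Fix a network. The implied constants below depend on it.*

*(a) Suppose that it is simply fed. Let the arrival epochs, service times and replacement values be integers less than $2^b$, where $b\ge\log_2(M+n)$. Then a deterministic algorithm computes $\varphi(1),\dots,\varphi(n)$ exactly in time*

$$(M+n)\,2^{O(b^{2/3})}.$$

*If all stations have one server, the time is $(M+n)\,b^{O(1)}$.*

*(b) Suppose that it is not simply fed, and assume SETH. For every $\delta>0$ there is a $C$ such that no algorithm computes $\sum_{j=1}^n[\varphi(0)-\varphi(j)]$ in time $O(M^{2-\delta})$ on all instances with $n\le M$ and integer data at most $M^C$. This holds even when all phantoms are at one station and all of them disappear, and also when all of them double their service time.*

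For $n=O(M)$ and data of polynomial size, the bound in (a) is $M^{1+o(1)}$. Part (a) is proved in Sections 3 and 4, and part (b) in Section 5.

## 3 Parallel phantom systems

Once its altered service has been assigned, a phantom obeys the same instructions as the nominal system. We therefore study one list of instructions applied to many initial states.

**Definition 3** *A* program *acts on* active *registers $x_0,\dots,x_m$, indexed by the nodes of a tree with root $0$, on finitely many* passive *registers, and on an accumulator. Its instructions are of three kinds.*

1. *A* shift *adds an integer constant to a register.*
2. *A* passive instruction *sets $y\leftarrow w$ or $y\leftarrow\max(y,w)$, or adds $\pm w$ to the accumulator. Here $y$ is a passive register and $w$ is any register.*
3. *A* comparison *$(i,j)$ computes the* excess *$e=(x_i-x_j)^+$. In a* lift*, $i$ is the parent of $j$, and $e$ is added to $x_j$. In a* sort*, $i$ and $j$ are distinct leaves with the same parent, and $e$ is subtracted from $x_i$ and added to $x_j$.*

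A lift replaces $x_j$ by $\max(x_i,x_j)$, and a sort replaces $(x_i,x_j)$ by their minimum and maximum. A *run* is the execution of the program from one initial state.

**Proposition 1** *Fix the number of registers. Consider $n$ runs of a program of $N$ instructions, with $n+N\le2^b$. Suppose that all constants and all register values in these runs are integers of absolute value less than $2^b$. Then all final registers and accumulators can be computed in time $(n+N)2^{O(b^{2/3})}$.*

The proof is in Section 4. It starts from the following case, which uses the method of [12].

**Lemma 1** *For a program without comparisons and with $O(b)$-bit data, time $(n+N)b^{O(1)}$ suffices.*

**Proof:** Let $\xi$ be the vector of initial registers. At every moment each register has the form $\max_l(\xi_l+g_l)$, with $g_l\in\mathbb Z\cup\{-\infty\}$ independent of the run. The coefficients are updated in a bounded number of operations per instruction, and they give the final registers.

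The accumulator gains $\sum_t\epsilon_t\max_l(\xi_l+g_{t,l})$, with at most $N$ terms and $\epsilon_t=\pm1$. The first maximizer of term $t$ is $l$ exactly when $g_{t,l}$ is finite and

$$g_{t,l'}-g_{t,l}\le\xi_l-\xi_{l'}\quad\text{for all }l'\ne l,$$

with strict inequality for $l'<l$. For each $l$ and each run, we need the sums of $\epsilon_t$ and of $\epsilon_tg_{t,l}$ over these $t$. These are $n$ orthant sums over at most $N$ weighted points in fixed dimension. By [15] they take $(n+N)\log^{O(1)}(n+N)$ arithmetic operations. ∎

**Proof of Theorem 1(a):** Call *feeders* the stations that precede some multi-server station. Each feeder has one server, and its predecessors form a line of feeders.

The root $x_0$ will hold the current external arrival epoch. Give $c_\alpha$ active registers to each station $\alpha$ that is a feeder or has several servers. Their parent is the register of the last predecessor of $\alpha$, or the root if there is none. The registers of multi-server stations are then leaves. All registers start at zero. Put $c=\max_\alpha c_\alpha$. The program has $M+c-1$ steps.

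In step $i\le M$, shift $x_0$ to $T_i$ and visit these stations in order of precedence. At station $\alpha$, the parent register holds $a_i^\alpha$. Lift the first register of $\alpha$, shift it by $S_i^\alpha$, and restore increasing order with $c_\alpha-1$ sorts. This is the Kiefer–Wolfowitz recursion [16] for the epochs at which the servers become free. In a step $i>M$, shift the first register of each multi-server station by a constant exceeding all epochs of all phantoms, and sort again.

At each step the smallest register of a station is replaced by a value at least as large. The successive minima therefore run through the $c_\alpha$ initial zeros, and then through the departure epochs in increasing order. So after step $i$ the first register of $\alpha$ holds $D^\alpha_{i-c_\alpha+1}$, whenever this index lies in $[1,M]$.

Keep the last $c$ values of these first registers, and of $x_0$, in passive registers. At step $i\ge c$ their epochs of index $i'=i-c+1$ are all available. Every remaining station has one server, so (2) and $D_{i'}^\alpha=\max(D_{i'-1}^\alpha,a_{i'}^\alpha)+S_{i'}^\alpha$ can be evaluated in passive registers. Add $D_{i'}^\alpha-a_{i'}^\alpha$ to the accumulator for every station. By (3), the final accumulator is $\varphi$ plus the known total service time. The program has $O(M)$ instructions and $O(b)$-bit values.

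A phantom changes the constant in one shift. Its state just after that shift is read off the nominal run. Pad the program with zero shifts to a length $2^p=O(M)$, and call *position* of a phantom the number of instructions it has executed. For $l=0,\dots,p-1$, advance by $2^l$ instructions every phantom whose position is an odd multiple of $2^l$. Phantoms with the same position are advanced together, by Proposition 1.

Each of these $O(\log M)$ rounds uses every instruction and every phantom at most once, and at the end all positions equal $2^p$. This gives the first bound. If all stations have one server there are no comparisons, and Lemma 1 gives the second. ∎

## 4 The Cheap Phantoms

A sort folds the state space, and repeated folds can cut it into exponentially many pieces. We shall see, however, that a given family of runs can be cut deeply only a few times. Between deep cuts, every run lies near one of a bounded number of corners or else obeys a simpler program.

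Assume $m\ge1$. Let $\Pi$ be a partition of $\{0,\dots,m\}$, and write $i\sim j$ when $i$ and $j$ are in the same class. A program *respects* $\Pi$ if $i\sim j$ for each of its comparisons $(i,j)$. Throughout this section the program respects $\Pi$. For two runs $p,p'$ at the same moment, put $v=x(p)-x(p')$ and define the pseudo-metric

$$\operatorname{dist}(p,p')=\max_{i\sim j}|v_i-v_j|.$$

### 4.1 Deep comparisons are rare

Let $Z$ be a finite set of runs. Just before a comparison $(i,j)$, put $\gamma(z)=x_i(z)-x_j(z)$. The *depth* of the comparison relative to $Z$ is

$$\max_Z\gamma^+-\min_Z\gamma^+\quad\text{for a lift},\qquad \min\Big(\max_Z\gamma^+,\ \max_Z(-\gamma)^+\Big)\quad\text{for a sort}.$$

Other instructions have depth zero.

**Lemma 2** *The distance between two runs never increases. If $Z$ has diameter at most $r$ at some moment, the depths of all later instructions add up to at most $C_0|Z|^2r$, where $C_0$ depends only on $m$.*

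**Proof:** Take two runs, with values $\gamma,\gamma'$ at a comparison $(i,j)$, so that $v_i-v_j=\gamma-\gamma'$. A lift moves $v_j$ towards $v_i$ by $|\gamma^+-\gamma'^+|$, without passing it. A sort replaces $v_i,v_j$ by two numbers that lie between them and have the same sum, and $|v_i-v_j|$ becomes $\big||\gamma|-|\gamma'|\big|$. Other instructions leave $v$ unchanged. This proves the first claim.

For $j\ne0$, let $\pi(j)$ be its parent and $|j|$ its number of edges from the root. Put $\omega_j=m^{m+1-|j|}\ge m$, and define

$$\Psi(v)=\sum_{j\ne0,\ j\sim\pi(j)}\omega_j\,|v_j-v_{\pi(j)}|\ +\sum_{\substack{i<j\text{ sibling leaves}\\ i\sim j}}|v_i-v_j|. \tag{4}$$

Then $0\le\Psi\le C_0\operatorname{dist}$.

Suppose that a lift moves $v_j$ by $\varepsilon$. The term joining $j$ to its parent falls by $\omega_j\varepsilon$. At most $m-1$ other terms contain $v_j$, and each has weight at most $\omega_j/m$. So $\Psi$ falls by at least $\varepsilon$.

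At a sort, $i$ and $j$ are sibling leaves of one class. Apart from $|v_i-v_j|$, the terms containing them come in pairs $\omega(|v_i-v_l|+|v_j-v_l|)$. By convexity these do not increase. The term $|v_i-v_j|$ does not increase either, and it falls by $2\min(|\gamma|,|\gamma'|)$ when $\gamma$ and $\gamma'$ have opposite signs.

Thus $\Psi$ never increases, and at each comparison it falls by at least the depth for some pair in $Z$. Adding over the pairs proves the second claim. ∎

### 4.2 Quiet segments

Let $\tau$ be a segment of the program whose depths relative to $Z$ add up to at most $\rho$. For $z\in Z$, define a directed graph $H(z)$ on $\{0,\dots,m\}$. Its arcs are the pairs $(i,j)$, with $i\ne j$ and $i\sim j$, such that at the start of $\tau$

$$x_i(z)-x_j(z)\ \ge\ \max_{z'\in Z}\,[x_i(z')-x_j(z')]-4\rho. \tag{5}$$

Call $z$ a *corner* if the connected components of $H(z)$, ignoring directions, are the classes of $\Pi$.

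**Lemma 3** *(i) Two corners with the same graph are at distance at most $4m\rho$ at the start of $\tau$.*

*(ii) If $z$ is not a corner, one can write, in $O(|Z||\tau|)$ operations, a program of length at most $|\tau|$ that respects a strict refinement of $\Pi$. Up to a known permutation of the registers, it has the same effect as $\tau$ on every run that starts $\tau$ within distance $\rho$ of $z$.*

**Proof:** For (i), inequality (5) gives $|v_i-v_j|\le4\rho$ along every common arc. Any two indices in a class are joined by at most $m$ arcs.

For (ii), note that the sort $(i,j)$ equals the sort $(j,i)$ followed by an exchange of the two registers. We may therefore reverse a sort, provided that we exchange the names $i$ and $j$ in all later instructions. Since these are sibling leaves of one class, the result is again a program respecting $\Pi$, with the same distances and depths.

Going through $\tau$ from left to right, reverse each sort for which $\max_Z\gamma^+>\max_Z(-\gamma)^+$. Now, at every comparison, the excesses of two members of $Z$ differ by at most the depth. Hence, for $z,z'\in Z$, each coordinate of $x(z)-x(z')$ changes by at most $\rho$ during the whole segment.

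Let $p$ be within distance $\rho$ of $z$, and suppose that a comparison $(i,j)$ has positive excess on $p$. Then $\gamma(z)>-\rho$. For every $z'\in Z$,

$$\gamma(z')\le\gamma(z')^+\le\gamma(z)^++\rho\le\gamma(z)+2\rho.$$

Going back to the start of the segment changes $\gamma(z')-\gamma(z)$ by at most $2\rho$. So $(i,j)$ is an arc of $H(z)$.

All comparisons that are not arcs of $H(z)$ can therefore be deleted without affecting such runs. What remains respects the partition into components of $H(z)$, which strictly refines $\Pi$. ∎

### 4.3 Parallel computation

Runs near a corner must be examined at a finer scale. If they were regrouped in every quiet segment, the allowance of Lemma 2 would be renewed each time, and the cost would multiply from one scale to the next. We therefore keep the groups and merge them only rarely, in the manner of the logarithmic method of [17].

**Proof of Proposition 1:** The *rank* of $\Pi$ is $m+1$ minus its number of classes. We show by induction that programs respecting a partition of rank at most $\nu$ can be treated in time $A_\nu(n+N)$, with $A_\nu=2^{O(b^{2/3})}$. Every program respects the partition of rank $m$. At rank zero there are no comparisons, and Lemma 1 applies.

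Let $\Pi$ have rank $\nu\ge1$. Let $s$ be the least integer with $s^3\ge b+2$ and $2^{s^2}\ge5m\,2^s$, so that $s=O(b^{1/3})$. Put

$$r_\ell=2^{s^3-\ell s^2},\qquad \beta=2^{2m^2s},\qquad q=\beta^s.$$

*Packs.* A *pack of level* $\ell\in\{0,\dots,s+1\}$ is a fixed set of runs whose diameter is at most $r_\ell$ when the pack is created, and hence ever after. The set of all runs is the pack of level $0$.

When a pack $B$ of level $\ell\le s$ is first used, we divide it into *cells* of diameter at most $\rho=r_{\ell+2}$. There are at most $m^2$ differences $x_i-x_j$ with $i<j$ and $i\sim j$. On $B$, each ranges over an interval of length $r_\ell$, which we cut into $2^{2s^2}$ equal parts. This gives at most $q$ cells.

Choose one representative in each cell, and call $Z$ the set of representatives. The cells and $Z$ stay fixed for the life of $B$. The pack also keeps a partition of its cells into *children*, which will be packs of level $\ell+1$. Initially each cell is a child, of *grade* $0$.

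*The procedure.* Advance$(B,\sigma)$ takes all runs of $B$ through a nonempty segment $\sigma$ of the program. We call it on the pack of level $0$ and the whole program.

At level $s+1$ the diameter is less than $1$, and so it is zero. Every comparison then has the same excess on all runs of $B$. Simulate one run, replace each comparison by at most two shifts, and apply Lemma 1.

At a level $\ell\le s$, simulate the representatives through $\sigma$, keeping a running total of the depths relative to $Z$. Call an instruction *loud* if it brings the total above $\rho$, and then reset the total to zero. This cuts $\sigma$ into *pieces*: the loud instructions, and the maximal segments without loud instructions, which we call *quiet*.

Treat the pieces in order. Apply a loud instruction directly to every run of $B$. For a quiet segment $\tau$, compute the graphs $H(z)$, $z\in Z$, and do the following.

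1. While there are a graph $H$ and $\beta$ children of a common grade $g$ that each contain a corner with graph $H$, replace these children by their union. The union is a new child of grade $g+1$.
2. Call Advance$(B',\tau)$ for every child $B'$ that contains a corner.
3. Take each cell of the other children through $\tau$ by Lemma 3(ii) and the induction hypothesis.

*Correctness.* Each run is taken through each instruction exactly once. It remains to check that the children are packs of level $\ell+1$. A child of grade $g$ contains $\beta^g$ cells, so $g\le s$. If children of grade $g$ have diameter at most $d_g$, Lemma 3(i) allows us to take $d_{g+1}=2d_g+4m\rho$. Starting from $d_0=\rho$, we obtain

$$d_g\le5m\,2^g\rho\le2^{s^2}r_{\ell+2}=r_{\ell+1}.$$

*Cost.* We use three counts.

First, a merger raises the grade, so a run of $B$ belongs to at most $s+1$ children during the life of $B$. The sizes of all packs ever created at level $\ell$ thus add up to at most $(s+1)^\ell n$.

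Second, there are at most $\kappa=2^{m(m+1)}$ graphs. After step 1, at most $\kappa(s+1)\beta$ children contain a corner. The lengths of the segments in all calls at level $\ell$ thus add up to at most $(\kappa(s+1)\beta)^\ell N$.

Third, each loud instruction ends a stretch of total depth greater than $\rho$, and for a given pack these stretches are disjoint. Lemma 2 applies to its representatives from its first use onwards, including the periods in which the pack is not called. Over its whole life the pack therefore meets at most

$$\Lambda=C_0\,q^2\,r_\ell/\rho=C_0\,q^2\,2^{2s^2}$$

loud instructions. Its number of quiet segments is at most its number of calls plus $\Lambda$, and each child is called at most once per quiet segment. By induction, a pack of level $\ell$ is called at most $1+\ell\Lambda$ times, and treats at most $1+(\ell+2)\Lambda$ pieces. At level $s+1$ we count each call as one piece.

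Apart from the calls in step 2, a piece $\tau$ of a pack $B$ costs at most

$$b^{O(1)}A_{\nu-1}\big(|B|+q^{O(1)}|\tau|\big).$$

This also covers the simulation of the representatives and the formation of the cells. The total time is therefore at most

$$b^{O(1)}A_{\nu-1}\sum_{\ell=0}^{s+1}\Big[\big(1+(\ell+2)\Lambda\big)(s+1)^\ell\,n+q^{O(1)}\big(\kappa(s+1)\beta\big)^\ell N\Big].$$

Each coefficient of $n$ and $N$ in the sum is $2^{O(s^2)}$. Hence $A_\nu\le2^{O(s^2)}A_{\nu-1}$. Since $\nu\le m$ and $s^2=O(b^{2/3})$, the proposition follows. ∎

## 5 The Costly Phantoms

In a simply fed network, folding uses up the differences between runs. In any other network, an earlier part of the system can store a perturbation and keep sending fresh copies of it to a multi-server station. That station can then perform a different test on each copy.

In the *Orthogonal Vectors* problem we are given $u^1,\dots,u^n$ and $w^1,\dots,w^n$ in $\{0,1\}^d$, and must decide whether $u^j\cdot w^t=0$ for some $j,t$. We use the following result of [18], which relies on the sparsification lemma of [19]: *under SETH, for every $\delta>0$ there is a $C$ such that this problem, with $d=\lceil C\log n\rceil$, cannot be solved in time $O(n^{2-\delta})$.*

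### 5.1 A test with two servers

Put $X=3^{d+1}$. Encode $u\in\{0,1\}^d$, as in a reflected Gray code, by $h(u)=h_d$, where $h_0=0$ and

$$h_i=\begin{cases}h_{i-1}&\text{if }u_i=0,\\ 2\cdot3^i-h_{i-1}&\text{if }u_i=1.\end{cases}$$

Then $0\le h_i\le2\cdot3^i$, so that $h_{i-1}<3^i$ and $h(u)<X$.

Given $w$, let $\mu_0>\mu_1>\dots>\mu_p$ consist of $X$, the powers $3^i$ with $w_i=0$, and $0$. For $\zeta\in\{0,1\}$, the *batch of* $w$ is the list of $p+4\le d+5$ jobs with service times

$$X,\quad X,\quad \mu_0-\mu_1,\ \dots,\ \mu_{p-1}-\mu_p,\quad \zeta,\quad 0. \tag{6}$$

**Lemma 4** *Let the batch of $w$ arrive at time $0$ at a two-server station. Suppose that one server is free and the other becomes free at time $X+\Delta$, where $|\Delta|=h(u)$. Then all work ends by time $6X$. Raising $\zeta$ from $0$ to $1$ increases the total waiting time by $0$ if $u\cdot w=0$, and by $1$ otherwise.*

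**Proof:** The batch brings at most $3X+1$ units of work, which gives the first claim.

Call *gap* the distance between the epochs at which the two servers become free. Since all jobs are present, a job of length $S$ changes a gap $\gamma$ into $|\gamma-S|$. The first two jobs leave the gaps $h(u)$ and $X-h(u)$.

Define the folds $f_\mu(y)=\min(y,2\mu-y)$, and put $y_0=h(u)$ and $y_l=f_{\mu_l}(y_{l-1})$. By induction, the gap after the job of length $\mu_{l-1}-\mu_l$ is $|\mu_l-y_{l-1}|=\mu_l-y_l$. The gap met by the job of length $\zeta$ is thus $|y_{p-1}|$. The number $y_{p-1}$ results from folding $h(u)$ at the powers $3^i$ with $w_i=0$, in decreasing order.

The fold at $3^i$ maps $h_i$ to $h_{i-1}$, and $h_i=h_{i-1}$ when $u_i=0$. If $u\cdot w=0$, it follows that $y_{p-1}=h_0=0$.

Otherwise, let $i$ be the largest index with $u_i=w_i=1$. After the higher indices have been dealt with, the value is $h_i>3^i$. The next fold at a power of $3$, if there is one, makes it negative, and later such folds leave it unchanged. So $y_{p-1}\ne0$.

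Finally, $\zeta$ affects only the wait of the last job, which it increases by $\min(\zeta,|y_{p-1}|)$. ∎

### 5.2 Feeding the test

**Proof of Theorem 1(b):** Since the network is not simply fed, some station $B$ with $c_B\ge2$ is preceded either by a station $A$ with $c_A\ge2$, or by two incomparable single-server stations $A$ and $A'$.

Let all external arrivals occur at time $0$, and give zero service times to all other stations. These stations cause no waiting and have $D_i^\alpha=a_i^\alpha$. Hence all jobs reach $A$ and $A'$ at time $0$, and $a_i^B$ equals $D_i^A$ in the first case and $\max(D_i^A,D_i^{A'})$ in the second.

Take an instance of Orthogonal Vectors. Let $k_t$ be the number of jobs in the batch of $w^t$, and put

$$L=\sum_jh(u^j),\qquad R=16nX.$$

Station $A$ receives $n$ *marked* jobs, of lengths $h(u^1),\dots,h(u^n)$. Phantom $j$ sets the $j$-th of these to zero, or doubles it. Their total is then $L+\Delta$ with $|\Delta|=h(u^j)$. In the nominal path $\Delta=0$, which is the code of the zero vector.

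We arrange that the arrivals at $B$ are as follows:

- first, $n$ arrivals no later than $R/2+\Delta$;
- then, for $t=1,\dots,n$, one *leader* at time $(t-\frac12)R+\Delta$, followed by $k_t$ arrivals at time $tR$;
- finally, at most a bounded number of arrivals, none earlier than $(n+\frac12)R+\Delta$.

*First case, with $c_A=2$.* The service times at $A$ are $R$, the marked jobs, and $R/2-L$. These are followed, for each $t$, by $R$, then $k_t-1$ zeros, then $R$. One server takes the marked jobs and afterwards completes jobs at times $(t-\frac12)R+\Delta$. The other completes a long job and $k_t-1$ jobs of length zero at each time $tR$. Two late departures remain.

*Second case.* Station $A$ serves the marked jobs. It then gives $R/2-L$ to the first leader, $R$ to each later leader, and zero to all other jobs. Station $A'$ gives $R$ to the job following each leader, and zero to all others. The $t$-th leader and the next $k_t$ jobs leave $A$ at $(t-\frac12)R+\Delta$. The leader leaves $A'$ at $(t-1)R$, and the others leave it at $tR$. The maxima are the required epochs.

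*Extra servers.* If $c_A>2$, start $A$ with $c_A-2$ jobs of length $(n+2)R$. They block the extra servers and add only late departures. If $c_B>2$, put $c_B-2$ jobs at the very front, with length zero upstream and length $(n+2)R$ at $B$. Thus $B$ has two usable servers.

At $B$, give every leader the service time $R/2+X$. Give the $k_t$ jobs that arrive at time $tR$ the service times of the batch of $w^t$, and give zero to all remaining jobs. The $t$-th leader finishes at $tR+X+\Delta$, so Lemma 4 applies. Since $R/2>7X$, each batch is finished before the next arrival.

Write $\varphi_\zeta$ for the total waiting time with parameter $\zeta$. By Lemma 4,

$$\varphi_1(0)=\varphi_0(0),\qquad \varphi_1(j)-\varphi_0(j)=\#\{t:u^j\cdot w^t\ne0\}.$$

Consequently,

$$\sum_{j=1}^n[\varphi_0(0)-\varphi_0(j)]-\sum_{j=1}^n[\varphi_1(0)-\varphi_1(j)]=\#\{(j,t):u^j\cdot w^t\ne0\}.$$

This is less than $n^2$ exactly when an orthogonal pair exists. So two evaluations of the phantom sum solve the instance.

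Here $n\le M=O(nd)$, and the data are $O(n^23^d)$, which is polynomial in $M$ when $d=\lceil C\log n\rceil$. Time $O(M^{2-\delta})$ for data of every polynomial size would then solve Orthogonal Vectors in time $O(n^{2-\delta/2})$ for every $C$, contradicting SETH. ∎

## 6 Comparing the Methods

Table 1 gives the worst-case costs for $M$ phantoms and integer data of polynomial size.

| Network | One recursion per phantom | Theorem 1 |
|---|---|---|
| Single servers only | $O(M^2)$ | $M\log^{O(1)}M$ |
| Simply fed, including $G/G/c$ | $O(M^2)$ | $M^{1+o(1)}$ |
| All others | $O(M^2)$ | no $O(M^{2-\delta})$, under SETH |

Table 1: Cost of the exact phantom values

Domination plays no part in this classification. Phantoms that lengthen a service are covered by the first two rows, while the last row applies even to disappearing phantoms. In all three rows $\varphi$ is computed by $O(M)$ additions, minima and maxima, so in the absence of ties all its partial derivatives cost $O(M)$ operations. The last row thus separates finite from infinitesimal perturbation analysis.

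It also matters that the perturbations are rare. For a change that acts on the whole path, the conclusion of Theorem 1(a) already fails at a single station.

**Proposition 2** *Assume SETH, and consider one station with two servers. For every $\delta>0$ there is a $C$ such that no algorithm computes, in time $O(M^{2-\delta})$, the total waiting times under $n\le M$ given dilations of the arrival epochs, for all integer data and factors at most $M^C$.*

**Proof:** For $t=1,\dots,n$, let a leader of length $2X$ arrive at time $8t$, and the batch of $w^t$ at time $8t+1$. Use the factors $X+h(u^j)$. Under the $j$-th dilation, each leader finishes $X-h(u^j)$ after its batch arrives, and the next leader comes at least $7X$ after that batch. By Lemma 4, the results for $\zeta=0$ and $\zeta=1$ again count the pairs that are not orthogonal. ∎

Theorem 1(a) also applies to real data after rounding. Rounding to multiples of $\varepsilon$ changes each epoch by $O(M\varepsilon)$, and hence $\varphi$ by $O(M^2\varepsilon)$. For real data of polynomial size, $M$ phantom values of a simply fed network can therefore be found to any inverse polynomial accuracy in time $M^{1+o(1)}$.

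The results have two limits. The algorithm works on a stored path and its constants grow quickly with the number of servers, so no claim is made about its speed on short runs. The lower bound concerns exact values on worst-case paths, and it does not exclude approximating (1) by sampling a subset of the phantoms.
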